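# The Price of the Divergence Penalty in Constrained Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization-based robust reinforcement learning bounds the gap between nominal and worst-case return using the expected total variation between a policy and its perturbed counterpart. In this paper, we determine how much return is lost by keeping this penalty below a level $\tau$. Consider $n$ state coordinates, $N$ actions, an $\ell_\infty$ attack budget $\epsilon$, and $L$-Lipschitz optimal action values. We construct an MDP in which every such policy loses $\Omega(\min\{1,L\epsilon\Phi/\tau\})$ per step, although the unregularized optimal policy loses at most $2L\epsilon$ per step under any attack. The factor $\Phi$ has order $\log N$ for $N\le n$, order $\sqrt{\log N\,\log(en/\log N)}$ for $n\le N\le e^n$, and order $\sqrt n$ beyond. We then construct a policy that matches this bound for all $n$ and $N$ when the action values are convex in the state. Without convexity, it matches unless $\log N$ is both $n^{1-o(1)}$ and $o(n)$. Finally, we derive the largest attack budget that the surrogate gap constraint of Andam, Bentahar, and Hedabou can accommodate.

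## 1 Introduction

A policy can be robust to input perturbations for two reasons. Its action distribution may barely change under attack, or the attack may only move it between actions of similar value. Divergence penalties enforce the first property, while the return depends only on the second.

Andam, Bentahar, and Hedabou [1] unify SA-Reg [2], Radial [3], and WocaR-RL [4] through three upper bounds on the gap $J(\pi)-J(\pi^{\mathrm{wc}})$. All three contain the SA-Reg penalty, averaged over the states visited without attack. Their Robustness as a Constraint (RaC) methods then replace a constraint on the worst-case return by a constraint on such a bound. This replacement is sound, but it can exclude good policies.

We ask how good the best remaining policy is. The answer limits every method that satisfies these constraints, whatever its architecture, sample budget, or rule for updating the multiplier. It is governed by the factor
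$$
\Phi=\sqrt{m\log\frac{er}{m}},\qquad m=\min\{n,\log N\},\qquad r=\min\{n,N\}. \tag{1}
$$
The two standard ways to smooth a policy, a softmax and input noise, guarantee the factors $\log N$ and $\sqrt n$. The optimal factor can be polynomially smaller than both. For example, when $N=2^{\sqrt n}$, both have order $\sqrt n$, while $\Phi$ has order $n^{1/4}\sqrt{\log n}$.

Our contributions are the following:

- We prove that an expected penalty of at most $\tau$ can cost $\Omega(\min\{1,L\epsilon\Phi/\tau\})$ per step. This holds with affine rewards and transitions that ignore the action.
- We construct a policy that attains this rate for convex action values and keeps the divergence below $\tau$ at every state. Averaging the penalty over states therefore does not improve its worst-case price. We also extend the construction to all Lipschitz action values.
- We apply these results to RaC. The true gap constraint with tolerance $\eta$ costs nothing up to $L\epsilon\asymp\eta$. The RaC-SA surrogate can cost a constant fraction of the return from $L\epsilon\asymp\eta(1-\gamma)/\Phi$ onward, and this threshold is tight for convex action values.

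## 2 Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 State-adversarial MDPs

We consider an MDP with a finite state space $\mathcal S\subset\mathbb R^n$, at most $N$ actions, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. We assume $n,N\ge2$. None of our bounds depends on $|\mathcal S|$. Logarithms are natural, and $c,C$ denote positive absolute constants.

We write $J(\pi)$ for the discounted return, $d^\pi$ for the normalized discounted state distribution, and $A^\pi$ for the advantage. An optimal policy, its return, and its action values are $\pi^*$, $J^*$, and $Q^*$.

An adversary replaces the observed state $s$ by a point of $\mathcal B_\epsilon(s)=\{\tilde s\in\mathcal S:\|\tilde s-s\|_\infty\le\epsilon\}$. The policy $\pi$ under an optimal adversary is $\pi^{\mathrm{wc}}$, and its advantage is $A^\pi_{\mathrm{wc}}$.

#### 2.1.2 The divergence penalty

The divergence in the bounds of [1] is computed by maximizing over the admissible perturbations. We use this form throughout:
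$$
\mathcal D(\pi)=\mathbb E_{s\sim d^\pi}\Big[\max_{\tilde s\in\mathcal B_\epsilon(s)}D_{\mathrm{TV}}\big(\pi(\cdot|s)\,\|\,\pi(\cdot|\tilde s)\big)\Big].
$$
Let $\alpha^R=2\max|R|/(1-\gamma)^2$. Theorems 2 and 4 of [1] bound $J(\pi)-J(\pi^{\mathrm{wc}})$ by, respectively,
$$
U_{\mathrm{SA}}(\pi)=\alpha^R\mathcal D(\pi),\qquad
U_{\mathrm{WocaR}}(\pi)=-\frac{\mathbb E_{s\sim d^\pi,a\sim\pi}[A^\pi_{\mathrm{wc}}]}{1-\gamma}+2\alpha^R\mathcal D(\pi).
$$

#### 2.1.3 Robustness as a constraint

Let $\pi_k$ be the current policy and $\eta\in(0,1]$ a tolerance. The true gap constraint is
$$
J(\pi)-J(\pi^{\mathrm{wc}})\le\eta|J(\pi_k)|. \tag{2}
$$
Let $\mathcal D_k$ be the penalty of $\pi$ averaged under $d^{\pi_k}$, and let $\mathcal T_k=\mathbb E_{s\sim d^{\pi_k}}[D_{\mathrm{TV}}(\pi(\cdot|s)\|\pi_k(\cdot|s))]$. The surrogate constraints of [1] are:
$$
\begin{aligned}
\text{RaC-SA:}\quad&\alpha^R\mathcal D_k+2\alpha^R\mathcal T_k\le\eta|J(\pi_k)|,\\
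\text{RaC-Radial:}\quad&-\frac{\mathbb E_{s\sim d^{\pi_k},a\sim\pi^{\mathrm{wc}}}[A^{\pi_k}]}{1-\gamma}+\alpha^A\mathcal D_k+(\alpha^A+\alpha^R)\mathcal T_k\le\eta|J(\pi_k)|,\\
\text{RaC-Mono:}\quad&\frac{\mathbb E_{s\sim d^{\pi_k},a\sim\pi}[A^{\pi_k}_{\mathrm{wc}}]}{1-\gamma}-\alpha^A_{\mathrm{wc}}\mathcal D_k-\gamma\alpha^A_{\mathrm{wc}}\mathcal T_k\ge0,
\end{aligned}
$$
where $\alpha^A=2\gamma\max|A^\pi|/(1-\gamma)^2$ and $\alpha^A_{\mathrm{wc}}=2\max|A^{\pi_k}_{\mathrm{wc}}|/(1-\gamma)^2$. The first two replace Eq. (2). The third replaces $J(\pi^{\mathrm{wc}})\ge J(\pi_k^{\mathrm{wc}})$.

#### 2.1.4 Lipschitz MDPs

We call the MDP *$L$-Lipschitz* if, for some baseline $V_0:\mathcal S\to\mathbb R$, every function $Q^*(\cdot,a)-V_0$ is $L$-Lipschitz in the $\ell_\infty$ norm. We call it *convex $L$-Lipschitz* if each of these functions is a maximum of finitely many affine functions whose slopes have $\ell_1$ norm at most $L$. This covers linear action values, and quadratic action values whose Hessian in the state is common to all actions.

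In an $L$-Lipschitz MDP, an action that is optimal at $\tilde s\in\mathcal B_\epsilon(s)$ is $2L\epsilon$-optimal at $s$. The performance difference lemma (Appendix A) then gives the standard estimate
$$
J^*-J\big((\pi^*)^{\mathrm{wc}}\big)\le\frac{2L\epsilon}{1-\gamma}. \tag{3}
$$

### 2.2 Related Work

**Softmax and input noise.** The exponential mechanism [6] selects a $\delta$-optimal action with Lipschitz constant $O(\log N/\delta)$. Epasto et al. [7] prove that this is optimal from $\ell_\infty$ to total variation when the input is the vector of all $N$ values. Yang et al. [8] prove a $\sqrt n$ barrier for randomized smoothing against $\ell_\infty$ attacks, which concerns the distribution of the entire noisy input. These results correspond to the two ends of Eq. (1).

**Private selection.** Steinke and Ullman [9] show that privately selecting the best $K$ of $n$ coordinates requires $\Omega(\sqrt K\log(n/K))$ samples. Our hard MDP is a block version of their problem, and it has the same dimensional factor. Their hypothesis is differential privacy on all neighboring datasets, with an inverse-polynomial additive term. Recent work [10] treats replicable selection, with sample dependence $1/(\rho\log(1/\rho))$ rather than $1/\rho^2$ on the stability parameter $\rho$. We assume only a bound on expected total variation, and we obtain the optimal dependence on $\tau$.

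**Nonlinear smoothing.** Cheng, Wang, and Xiang [11] prove the sharp metric cotype inequality for $L_1$ by combining level sets, the cubic $3t^2-2t^3$, and Bessel's inequality. We borrow this device. Their inequality concerns the uniform measure on a torus and essentially yields the $\sqrt n$ end of our lower bound. The other regimes use a non-uniform state distribution and actions that each depend on few coordinates.

**Inf-convolution and bounded noise.** Our policy uses a form of the inf-convolution of Lasry and Lions [12], together with bounded noise, which Dagan and Kur [13] use for private query release. The step that produces $\log(er/m)$ instead of $\log r$ is a state-dependent division of the perturbation between these two mechanisms.

## 3 Pricing the Divergence Penalty

In this section, we bound the return lost per step by limiting the penalty:
$$
\mathrm{Price}(\tau)=(1-\gamma)\Big(J^*-\max_{\pi:\ \mathcal D(\pi)\le\tau}J(\pi)\Big).
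$$
A policy that ignores the state has zero penalty, so $\mathrm{Price}(\tau)\le1$. All proofs appear in Appendix B.

### 3.1 Lower Bound

We call an MDP *memoryless* if every state, including the first, is drawn independently from a fixed distribution.

**Theorem 1.** *Let $0<L\epsilon\le1/4$ and $0<\tau\le10^{-3}$. For all $n,N\ge2$ and $\gamma\in[0,1)$, there is a memoryless convex $L$-Lipschitz MDP, with affine rewards in $[1/2,1]$, such that*
$$
\mathrm{Price}(\tau)\ge c\min\Big\{1,\frac{L\epsilon\Phi}{\tau}\Big\}.
$$

In this MDP, the coordinates form $K$ blocks of size $b$. An action selects one coordinate per block, and the reward grows with the average of the selected coordinates. The coordinates have geometric tails, so a good policy must favor rare large values. We show that a small penalty prevents this.

The implementation in [1] replaces $\mathcal D$ by upper bounds obtained from convex relaxation and Pinsker's inequality. This only shrinks the feasible set, so Theorem 1 also applies to those penalties.

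### 3.2 Matching Upper Bound

**Theorem 2.** *For every $\tau>0$ and every convex $L$-Lipschitz MDP, there is a policy $\pi$ such that*
$$
D_{\mathrm{TV}}\big(\pi(\cdot|s)\,\|\,\pi(\cdot|\tilde s)\big)\le\tau\quad\text{for all }s\in\mathcal S,\ \tilde s\in\mathcal B_\epsilon(s),
$$
$$
(1-\gamma)\big(J^*-J(\pi)\big)\le C\,\frac{L\epsilon\Phi}{\tau}.
$$
*For an arbitrary $L$-Lipschitz MDP, the same holds with $\Phi$ replaced by $\Phi^+=\min\{\sqrt n,\sqrt{m\log(2r)}\}$.*

The policy adds bounded noise to the state, displaces the result, and applies a softmax. The displacement counteracts perturbations of the coordinates that have little individual influence on the softmax value. Few coordinates can have a large influence, and the noise absorbs the perturbation of those.

Together, the two theorems give the following result.

**Corollary 1.** *Let $0<L\epsilon\le1/4$ and $0<\tau\le10^{-3}$. The supremum of $\mathrm{Price}(\tau)$ over convex $L$-Lipschitz MDPs is*
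$$
\Theta\Big(\min\Big\{1,\frac{L\epsilon\Phi}{\tau}\Big\}\Big).
$$
*For any fixed $\zeta\in(0,1)$, the same order holds over all $L$-Lipschitz MDPs whenever $\log N\le n^{1-\zeta}$ or $\log N\ge\zeta n$, with constants depending on $\zeta$.*

For nonconvex action values in the remaining range, our bounds differ by a factor of $O(\sqrt{\log n})$. We do not determine the exact order there.

## 4 Limits of Robustness as a Constraint

### 4.1 Certified Return

Any upper bound $U$ on the gap certifies a worst-case return of $J(\pi)-U(\pi)$. We first note that the WocaR-RL bound never certifies more than the SA-Reg bound.

**Proposition 1.** *For every MDP and policy,*
$$
U_{\mathrm{WocaR}}(\pi)=2U_{\mathrm{SA}}(\pi)-\big(J(\pi)-J(\pi^{\mathrm{wc}})\big)\ge U_{\mathrm{SA}}(\pi).
$$

Optimizing over $\tau$ in Theorems 1 and 2 then identifies the best certificate available from these two bounds.

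**Corollary 2.** *Let $0<L\epsilon\Phi\le(1-\gamma)/4$. In the worst case over convex $L$-Lipschitz MDPs,*
$$
J^*-\max_\pi\big[J(\pi)-U_{\mathrm{SA}}(\pi)\big]=\Theta\Bigg(\sqrt{\frac{L\epsilon\Phi}{(1-\gamma)^3}}\Bigg).
$$

The best certified loss thus grows as $\sqrt\epsilon$ and depends on the dimension. By Eq. (3), the achievable loss is linear in $\epsilon$ and does not.

### 4.2 Gap Tolerance and Monotonic Improvement

The RaC-Radial and RaC-Mono surrogates contain advantage terms that could offset the penalty. The next proposition shows that they still force it to be small.

**Proposition 2.** *Consider a memoryless MDP with $\gamma>0$ and rewards $R(s,a)\in[0,1]$. Suppose that $\Delta_R=\max_{s,a,a'}[R(s,a)-R(s,a')]>0$. For every current policy $\pi_k$:*

- *the RaC-SA constraint implies $\mathcal D(\pi)\le\eta(1-\gamma)/2$;*
- *the RaC-Radial constraint implies $\mathcal D(\pi)\le\eta(1-\gamma)/(\gamma\Delta_R)$;*
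- *the RaC-Mono constraint implies $\mathcal D(\pi)\le(1-\gamma)/2$.*

We can now locate the attack budget at which the surrogates become costly. We have not optimized the constants.

**Theorem 3.** *Let $\gamma\ge1/2$ and $\eta(1-\gamma)\le1/8000$.*

*(i) Suppose that*
$$
6000\,\frac{\eta(1-\gamma)}{\Phi}\le L\epsilon\le\frac\eta4.
$$
*There is a convex $L$-Lipschitz MDP with rewards in $[1/2,1]$ in which the following holds for every $\pi_k$. The optimal policy satisfies the true constraint (2), but every policy satisfying the RaC-SA or RaC-Radial constraint has*
$$
J(\pi)\le\big(1-\tfrac1{216}\big)J^*.
$$
*If $\eta\ge1/16$, the same inequality holds for every policy satisfying the RaC-Mono constraint.*

*(ii) For every $\epsilon>0$, every convex $L$-Lipschitz MDP with rewards in $[1/2,1]$ has a policy $\pi$ that satisfies the RaC-SA constraint with $\pi_k=\pi$ and has*
$$
J(\pi)\ge\Big(1-\frac{CL\epsilon\Phi}{\eta(1-\gamma)}\Big)J^*.
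$$

The implementation in [1] drops the terms $\mathcal T_k$. Part (i) is unaffected for RaC-SA and RaC-Mono. For RaC-Radial, it continues to hold at fixed points $\pi=\pi_k$.

## 5 Conclusion

In this paper, we quantify the cost of the penalty shared by the unified robustness bounds of [1]. For convex Lipschitz action values, limiting it to $\tau$ costs $\Theta(\min\{1,L\epsilon\Phi/\tau\})$ per step in the worst case. The lower bound holds for every policy, so better optimization or tighter relaxations cannot remove it. A smaller coefficient on the penalty only rescales $\tau$. Avoiding the factor $\Phi$ requires a constraint that permits large changes between actions of similar value. The exact price for nonconvex action values remains open when $\log N$ is both $n^{1-o(1)}$ and $o(n)$.

## References

[1] A. Andam, J. Bentahar, and M. Hedabou. A Unified and Constrained View of Regularization-Based Robust Reinforcement Learning. arXiv:2609.13050, 2026.

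[2] H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning, and C.-J. Hsieh. Robust Deep Reinforcement Learning against Adversarial Perturbations on State Observations. NeurIPS, 2020.

[3] T. Oikarinen, W. Zhang, A. Megretski, L. Daniel, and T.-W. Weng. Robust Deep Reinforcement Learning through Adversarial Loss. NeurIPS, 2021.

[4] Y. Liang, Y. Sun, R. Zheng, and F. Huang. Efficient Adversarial Training without Attacking: Worst-Case-Aware Robust Reinforcement Learning. NeurIPS, 2022.

[5] S. Kakade and J. Langford. Approximately Optimal Approximate Reinforcement Learning. ICML, 2002.

[6] F. McSherry and K. Talwar. Mechanism Design via Differential Privacy. FOCS, 2007.

[7] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal Approximation–Smoothness Tradeoffs for Soft-Max Functions. NeurIPS, 2020.

[8] G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized Smoothing of All Shapes and Sizes. ICML, 2020.

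[9] T. Steinke and J. Ullman. Tight Lower Bounds for Differentially Private Selection. FOCS, 2017.

[10] Lower Bounds for Memorization, Privacy and Replicability from Not-So-Strong Data Processing Inequalities. arXiv:2612.46744.

[11] Q. Cheng, Y. Wang, and B. Xiang. Sharp Metric Cotype Inequalities for $L_1$ via Nonlinear Cut Smoothing. arXiv:2609.08749, 2026.

[12] J.-M. Lasry and P.-L. Lions. A Remark on Regularization in Hilbert Spaces. Israel Journal of Mathematics 55, 1986.

[13] Y. Dagan and G. Kur. A Bounded-Noise Mechanism for Differential Privacy. COLT, 2022.

[14] W. B. Gordon. On the Diffeomorphisms of Euclidean Space. American Mathematical Monthly 79, 1972.

# Technical Appendix

## A Background

We use two classical results. The *performance difference lemma* [5] states that, for any policies $\pi$ and $\pi'$,
$$
J(\pi)-J(\pi')=\frac1{1-\gamma}\,\mathbb E_{s\sim d^\pi,a\sim\pi}\big[A^{\pi'}(s,a)\big].
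$$
*Hadamard's theorem* [14] states that a smooth proper map from $\mathbb R^\nu$ to itself, whose Jacobian is invertible everywhere, is a diffeomorphism.

For $q\ge3$, we call $g\in\mathbb R^\nu$ a *$q$-noise* if its coordinates are independent with density $\varphi(t)\propto(1-t^2)^q$ on $(-1,1)$. We write $\ell(t)=-\varphi'(t)/\varphi(t)=2qt/(1-t^2)$. The first lemma is the standard second-moment identity for a divergence operator.

**Lemma 1.** *Let $g$ be a $q$-noise, and let $U:\mathbb R^\nu\to\mathbb R^\nu$ and $f:\mathbb R^\nu\to\mathbb R$ be smooth. Define $\Lambda=\sum_j(\ell(g_j)U_j-\partial_jU_j)$, with all functions evaluated at $g$. Then*
$$
\mathbb E\langle U,\nabla f\rangle=\mathbb E[f\Lambda],\qquad
\mathbb E[\Lambda^2]=\mathbb E\Big[\sum_j\ell'(g_j)U_j^2+\operatorname{tr}\big((\nabla U)^2\big)\Big].
$$

*Proof.* The first identity is integration by parts. It remains valid for $f=\Lambda$, because $\ell$ has simple poles at $\pm1$ while $\varphi$ vanishes there to order $q\ge3$. Hence $\mathbb E[\Lambda^2]=\sum_i\mathbb E[U_i\partial_i\Lambda]$, where
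$$
\partial_i\Lambda=\ell'(g_i)U_i+\sum_j\big(\ell(g_j)\partial_iU_j-\partial_j\partial_iU_j\big).
$$
Apply the first identity to the field $\partial_iU$ and the function $U_i$. It shows that the last sum contributes $\mathbb E\sum_j\partial_iU_j\,\partial_jU_i$. Summing over $i$ gives the trace. □

**Lemma 2.** *Let $g\in\mathbb R^\nu$ be a $q$-noise and let $\kappa\ge\nu e^{-q}$. Let $\chi_j\in[0,1]$ be random variables, possibly dependent on $g$, with $\sum_j\chi_j\le\kappa$. Then $\mathbb E\sum_j\chi_j\ell'(g_j)\le192q\kappa$.*

*Proof.* We have $0\le\ell'(t)\le4q(1-t^2)^{-2}$. The coordinates with $1-g_j^2\ge1/4$ therefore contribute at most $64q\kappa$. Since $\int_{-1}^1(1-t^2)^q\,dt\ge(3/4)^q$,
$$
\mathbb E\big[\ell'(g_j)\mathbf 1\{1-g_j^2<1/4\}\big]\le\frac{4q\cdot2\cdot4^{2-q}}{(3/4)^q}=128q\,3^{-q}.
$$
Summing this over $j$ gives at most $128q\kappa$. □

## B Theoretical Proofs

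### B.1 Proof of Theorem 1: Lower Bound

**Parameters.** Let
$$
b=\max\{2,\lfloor r/m\rfloor\},\qquad K=\max\Big\{1,\Big\lfloor\frac m{3\log b}\Big\rfloor\Big\}.
$$
We first check that $Kb\le n$ and $b^K\le N$. We have $b\le r$: this is clear if $m\ge1$, and otherwise $N=r=b=2$. This settles the case $K=1$. If $K>1$, then $b^K\le e^m\le N$, and $b\le2r/m$ gives $Kb\le2r/(3\log2)\le n$.

Moreover, $K\ge m/(6\log b)$ and $er/m\le e(b+1)\le b^4$. Therefore $K\log^2b\ge\Phi^2/24$, and
$$
\sqrt K\log b\ge\Phi/5. \tag{4}
$$
Finally, let
$$
M=\Big\lfloor\min\Big\{\frac1{4L\epsilon},\ \frac{\sqrt K\log b}{600\tau}\Big\}\Big\rfloor. \tag{5}
$$
The assumptions on $L\epsilon$ and $\tau$ give $M\ge1$.

**The MDP.** The states are $s=\epsilon z$ with $z\in\{0,\dots,M+1\}^{Kb}$, padded with zeros to dimension $n$. At each step we draw $z=u+\xi$, where all coordinates of $u$ and $\xi$ are independent. Each $\xi_j$ is uniform on $\{0,1\}$. Each $u_j$ takes values in $\{0,\dots,M\}$, with
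$$
\mathbb P(u_j\ge i)=b^{-i/M},\qquad0\le i\le M.
$$
Since $1/(1-e^{-x})\le1+1/x$ for $x>0$,
$$
\mathbb P(u_j\ge i)\le\theta\,\mathbb P(u_j=i),\qquad\theta=1+\frac M{\log b}. \tag{6}
$$

We divide the coordinates into $K$ blocks of size $b$. An action $a$ is a set containing one coordinate from each block, and
$$
R(s,a)=\frac12+\frac LK\sum_{j\in a}s_j.
$$
The rewards lie in $[1/2,1]$ because $L\epsilon(M+1)\le1/2$. Also, $Q^*(s,a)=R(s,a)+\gamma J^*$, so the MDP is convex $L$-Lipschitz.

Define the gain of a policy by
$$
\Gamma(\pi)=\mathbb E\Big[\frac1K\sum_{j\in a}(z_j-\mathbb Ez_j)\Big],\qquad a\sim\pi(\cdot|\epsilon z).
$$
All coordinates have the same mean, so $(1-\gamma)(J^*-J(\pi))=L\epsilon(\Gamma(\pi^*)-\Gamma(\pi))$.

**Gain of the optimal policy.** Selecting the largest $z_j$ in a block is at least as good as selecting the largest $u_j$, and $\xi$ is independent of $u$. With $x_i=b^{-i/M}$, this gives
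$$
\Gamma(\pi^*)\ge\mathbb E\max_{j\le b}u_j-\mathbb Eu_1=\sum_{i=1}^M(1-x_i)\big(1-(1-x_i)^{b-1}\big).
$$
All terms are nonnegative. For $i\ge M/2$, we have $1/b\le x_i\le1/\sqrt2$. Since $(1-1/b)^{b-1}\le1/2$, each such term is at least $(1-1/\sqrt2)/2>1/7$. Hence
$$
\Gamma(\pi^*)\ge M/14. \tag{7}
$$

**Level sets of a feasible policy.** Fix $\pi$ with $\mathcal D(\pi)\le\tau$. For an action $a$, a threshold $t\in[0,1]$, and a value of $u$, let
$$
p=\mathbb P_\xi\big(\pi(a\,|\,\epsilon(u+\xi))>t\big).
$$
Let $\xi'$ be an independent copy of $\xi$. Given $u$, the product $p(1-p)$ is the probability that $\pi(a|\epsilon(u+\xi'))\le t<\pi(a|\epsilon(u+\xi))$. These two states are within distance $\epsilon$, so
$$
\sum_a\int_0^1\mathbb E_u[p(1-p)]\,dt=\mathbb E\,D_{\mathrm{TV}}\big(\pi(\cdot|\epsilon(u+\xi))\,\|\,\pi(\cdot|\epsilon(u+\xi'))\big)\le\tau. \tag{8}
$$

Let $p_j(i)$ be defined like $p$, with coordinate $j$ of $u+\xi$ replaced by $i$. For fixed $i$, it does not depend on $u_j$. We can write
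$$
p_j(u_j)=p-\delta_j,\qquad p_j(u_j+1)=p+\delta_j.
$$
Here $\delta_j$ is the inner product, under $\xi$, of the indicator defining $p$ with $2\xi_j-1$. Bessel's inequality gives $\sum_j\delta_j^2\le p(1-p)\le1/4$. In particular, $\sum_{j\in a}|\delta_j|\le\sqrt K/2$.

Following [11], let $\phi(x)=3x^2-2x^3$. Direct expansion and $\delta_j^2\le p(1-p)$ give
$$
|\phi(p+\delta_j)-\phi(p-\delta_j)|=4|\delta_j|\,\big|3p(1-p)-\delta_j^2\big|\le12|\delta_j|\,p(1-p). \tag{9}
$$
On $[0,1]$, we also have $|\phi(x)-x|\le x(1-x)$. Concavity of $x(1-x)$ then gives
$$
\frac12\sum_\pm\big|\phi(p\pm\delta_j)-(p\pm\delta_j)\big|\le p(1-p). \tag{10}
$$

**Selection probabilities.** Define
$$
c_j(i)=\sum_{a\ni j}\int_0^1\mathbb E_u[p_j(i)]\,dt,\qquad
\tilde c_j(i)=\sum_{a\ni j}\int_0^1\mathbb E_u[\phi(p_j(i))]\,dt.
$$
Then $c_j(i)=\mathbb P(j\in a\mid z_j=i)$, so $K\Gamma(\pi)=\sum_j\operatorname{Cov}(c_j(z_j),z_j)$.

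We sum Eqs. (9) and (10) over $j\in a$ and over $a$, integrate in $t$, and average over $u$. The triangle inequality and Eq. (8) yield
$$
\sum_j\mathbb E\big|\tilde c_j(u_j+1)-\tilde c_j(u_j)\big|\le6\sqrt K\,\tau,\qquad
\sum_j\mathbb E\big|\tilde c_j(z_j)-c_j(z_j)\big|\le K\tau. \tag{11}
$$

**Gain of a feasible policy.** We have $|z_j-\mathbb Ez_j|\le M+1$, and $z_j>i$ implies $u_j\ge i$. By Eq. (6),
$$
\big|\operatorname{Cov}(\mathbf 1\{z_j>i\},z_j)\big|\le(M+1)\,\theta\,\mathbb P(u_j=i).
$$
Writing $\tilde c_j(z_j)=\tilde c_j(0)+\sum_{i=0}^M(\tilde c_j(i+1)-\tilde c_j(i))\mathbf 1\{z_j>i\}$, we obtain
$$
\operatorname{Cov}(c_j(z_j),z_j)\le(M+1)\Big(\theta\,\mathbb E\big|\tilde c_j(u_j+1)-\tilde c_j(u_j)\big|+\mathbb E\big|\tilde c_j(z_j)-c_j(z_j)\big|\Big).
$$
We sum over $j$ and apply Eqs. (11) and (5):
$$
\Gamma(\pi)\le(M+1)\tau\Big(1+\frac{6\theta}{\sqrt K}\Big)\le M\Big(14\tau+\frac{12\tau M}{\sqrt K\log b}\Big)\le0.034M.
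$$
Since $1/14-0.034>1/27$, Eq. (7) gives
$$
\mathrm{Price}(\tau)\ge\frac{L\epsilon M}{27}. \tag{12}
$$
Finally, Eqs. (4) and (5) give $L\epsilon M\ge\frac12\min\{1/4,\ L\epsilon\Phi/(3000\tau)\}$. □

### B.2 Proof of Theorem 2: Matching Upper Bound

We first work at unit scale with smooth monotone scores. Given scores $\psi_a$, the *regret* of $\pi$ at $x$ is $\max_a\psi_a(x)-\sum_a\pi(a|x)\psi_a(x)$.

**Lemma 3.** *Let $\beta=\log N$, $q\ge3$, and $\kappa=\beta/q$, and suppose that $2\le\nu/\kappa\le e^q$. Let $\psi_a:\mathbb R^\nu\to\mathbb R$ be at most $N$ smooth functions. Suppose that, at every point, $\nabla\psi_a$ is a probability vector and*
$$
\nabla^2\psi_a\succeq-\frac q2\operatorname{diag}(\nabla\psi_a). \tag{13}
$$
*Then there is a policy on $\mathbb R^\nu$ with regret at most $5$ everywhere and*
$$
D_{\mathrm{TV}}\big(\pi(\cdot|x)\,\|\,\pi(\cdot|x')\big)\le5\sqrt{\beta q}\,\|x-x'\|_\infty.
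$$

*Proof.* **The displacement.** Let
$$
F(y)=\frac1\beta\log\sum_ae^{\beta\psi_a(y)},\qquad\sigma_a=e^{\beta(\psi_a-F)},\qquad w=\nabla F,\qquad H=\nabla^2F.
$$
Then $w=\sum_a\sigma_a\nabla\psi_a$ is a probability vector. Also, $H=\beta\Sigma+\sum_a\sigma_a\nabla^2\psi_a$, where $\Sigma$ is the covariance matrix of $\nabla\psi_a$ under $a\sim\sigma$.

For $t\ge0$, define
$$
\omega(t)=\frac1q\log\frac{1+\nu t}{1+\kappa t}\in[0,1].
$$
Let $W$ be the diagonal matrix with entries
$$
W_j=\frac1{\omega'(w_j)}=\frac{q(1+\nu w_j)(1+\kappa w_j)}{\nu-\kappa}>qw_j.
$$
By Eq. (13),
$$
0\preceq\beta\Sigma\preceq H+W/2. \tag{14}
$$

Consider $T(y)=y+\omega(w(y))$, with $\omega$ applied to each coordinate. Its Jacobian $W^{-1}(W+H)$ is invertible by Eq. (14). It is proper because $T(y)-y$ is bounded. By Hadamard's theorem, $T$ is a diffeomorphism. From now on, we regard $\sigma,w,W,H,\Sigma$ as functions of $x$ through $y=T^{-1}(x)$.

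**The policy and its regret.** With $g$ a $q$-noise, set
$$
\pi(a|x)=\mathbb E\,\sigma_a(x+g).
$$
Given $g$, this is the softmax at a point $y$ with $\|y-x\|_\infty\le2$. Its regret at $y$ is at most its entropy divided by $\beta$, hence at most $1$. Each $\psi_a$ is $1$-Lipschitz, so its regret at $x$ is at most $5$.

**Derivatives before adding noise.** The derivative of $y$ in a direction $v$ is $\dot y=(W+H)^{-1}Wv$. Therefore
$$
\dot y^\top(H+W/2)\dot y=\dot y^\top Wv-\tfrac12\dot y^\top W\dot y\le\tfrac12v^\top Wv.
$$
Since $\partial_v\sigma_a=\beta\sigma_a\langle\nabla\psi_a-w,\dot y\rangle$, the Cauchy–Schwarz inequality and Eq. (14) give
$$
\sum_a|\partial_v\sigma_a|\le\beta\sqrt{\dot y^\top\Sigma\dot y}\le\sqrt{\tfrac\beta2\,v^\top Wv}. \tag{15}
$$
The Jacobian of $w$ with respect to $x$ is
$$
G=H(W+H)^{-1}W=W-W(W+H)^{-1}W.
$$
It is symmetric. Since $W+H\succeq W/2$, it satisfies $-W\preceq G\preceq W$. Thus $G=W^{1/2}YW^{1/2}$ for a matrix $Y$ of operator norm at most $1$.

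**Dividing the perturbation.** Fix $v$ with $\|v\|_\infty\le1$, and define
$$
\chi_j=\frac{\kappa w_j}{1+\kappa w_j},\qquad U_j=\chi_jv_j,\qquad
\lambda_j=W_j(1-\chi_j)^2=\frac q{\nu-\kappa}\cdot\frac{1+\nu w_j}{1+\kappa w_j}.
$$
Since $\sum_jw_j=1$ and $\nu-\kappa\ge\nu/2$,
$$
\sum_j\chi_j\le\kappa,\qquad\sum_j\lambda_j\le4q,\qquad\max_j\lambda_j\le2q/\kappa. \tag{16}
$$
We write $v=(v-U)+U$ and apply Lemma 1 to the field $g\mapsto U(x+g)$:
$$
\partial_v\pi(a|x)=\mathbb E\langle v-U,\nabla\sigma_a\rangle+\mathbb E[\sigma_a\Lambda]. \tag{17}
$$

For the first term, Eqs. (15) and (16) give, at every point,
$$
\sum_a|\langle v-U,\nabla\sigma_a\rangle|\le\sqrt{\tfrac\beta2\textstyle\sum_j\lambda_j}\le\sqrt{2\beta q}.
$$

For the second term, $\sum_a|\mathbb E[\sigma_a\Lambda]|\le\sqrt{\mathbb E[\Lambda^2]}$. We have $\nabla U=\Xi G$, where $\Xi$ is diagonal with entries $\kappa(1-\chi_j)^2v_j$. Diagonal matrices commute, so
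$$
\operatorname{tr}\big((\nabla U)^2\big)=\operatorname{tr}\big((\Xi WY)^2\big)\le\|\Xi W\|_F^2\le\kappa^2\sum_j\lambda_j^2\le8\kappa q^2=8\beta q.
$$
Since $U_j^2\le\chi_j$, Lemma 2 gives
$$
\mathbb E\sum_j\ell'(g_j)U_j^2\le192q\kappa=192\beta\le64\beta q.
$$
Lemma 1 now yields $\mathbb E[\Lambda^2]\le72\beta q$.

Substituting both estimates into Eq. (17), we find
$$
\sum_a|\partial_v\pi(a|x)|\le(\sqrt2+\sqrt{72})\sqrt{\beta q}\le10\sqrt{\beta q}.
$$
Integrating along the segment from $x$ to $x'$ and dividing by $2$ proves the lemma. □

We now deduce Theorem 2.

**Rescaling.** For $\varrho>0$, let $X=\mathcal S/\varrho$ and
$$
f_a(x)=\frac{Q^*(\varrho x,a)-V_0(\varrho x)}{L\varrho}.
$$
These scores are $1$-Lipschitz. Let $\Psi=\Phi$ in the convex case and $\Psi=\Phi^+$ otherwise.

It suffices to construct, for every $\varrho$, a policy on $X$ with regret at most $7$ that is $C_0\Psi$-Lipschitz from $\ell_\infty$ to total variation, where $C_0$ is absolute. Indeed, the choice $\varrho=C_0\Psi\epsilon/\tau$ then gives divergence at most $\tau$. The performance difference lemma gives $(1-\gamma)(J^*-J(\pi))\le7L\varrho$.

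**The factor $\sqrt n$.** Extend each score to $\mathbb R^n$ by
$$
f_a(x)=\max_{z\in X}\big[f_a(z)-\|x-z\|_\infty\big]. \tag{18}
$$
Play a greedy action at $x+g$, where $g$ is a $3$-noise and ties are broken in a fixed order. The regret is at most $2$. With $v=x'-x$, the total variation between the laws of $x+g$ and $x'+g$ is at most
$$
\frac12\,\mathbb E\Big|\sum_jv_j\ell(g_j)\Big|\le\frac12\sqrt{n\,\mathbb E[\ell(g_1)^2]}\;\|v\|_\infty.
$$
The moment $\mathbb E[\ell(g_1)^2]$ is a finite absolute constant. This gives the factor $\sqrt n$ in all cases, and it proves the theorem when $\log N\ge n$.

**Reduction to Lemma 3.** Assume from now on that $m=\log N<n$. If $N<n$, replace $x$ by the vector $(f_a(x))_a$, padded with zeros to length $N$. This map is $1$-Lipschitz and turns the scores into coordinate functions. We may therefore assume that $X\subset\mathbb R^r$.

Let $\nu=2r$ and $\bar x=(x,-x)\in\mathbb R^\nu$. The map $x\mapsto\bar x$ preserves $\ell_\infty$ distances. Let $q_0=3\log(er/m)\ge3$. Every $q\ge q_0$ satisfies the numerical conditions of Lemma 3, since $\nu/\kappa=2rq/m\ge2$ and
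$$
\log\frac\nu\kappa=\log(2q)+\log\frac rm\le\frac{2q}3+\frac q3=q.
$$

We use the following closure property. Suppose that finitely many functions satisfy the gradient and Hessian conditions of Lemma 3. Their log-sum-exp, at any positive temperature, satisfies them too. Indeed, its gradient is a convex combination of their gradients. Its Hessian is the same combination of their Hessians, plus a positive semidefinite matrix. At a sufficiently low temperature, it exceeds their maximum by an amount in $[0,1]$.

**Convex scores.** A linear function of $x$ whose slope has $\ell_1$ norm at most $1$ equals $\langle w,\bar x\rangle$ for a probability vector $w$. To see this, separate the positive and negative parts of the slope, and divide any unused mass equally between $x_1$ and $-x_1$.

By the closure property, there are functions $\psi_a$ satisfying the conditions of Lemma 3 with $q=q_0$ and $|\psi_a(\bar x)-f_a(x)|\le1$ on $X$. The lemma gives regret at most $7$ for the scores $f_a$, and Lipschitz constant $5\sqrt{mq_0}=5\sqrt3\,\Phi$.

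**General scores.** Take $q=\max\{q_0,2\log\nu\}=O(\log(2r))$. In Eq. (18), we have $-\|x-z\|_\infty=\min_j(\bar x_j-\bar z_j)$. We replace this minimum by
$$
h_z(y)=-\frac2q\log\sum_{j=1}^\nu e^{-q(y_j-\bar z_j)/2}.
$$
At $y=\bar x$, this lies below the minimum by an amount in $[0,1]$. Its gradient is a probability vector, and
$$
\nabla^2h_z=-\frac q2\big(\operatorname{diag}(\nabla h_z)-\nabla h_z\nabla h_z^\top\big),
$$
so Eq. (13) holds.

Apply the closure property to the functions $f_a(z)+h_z$, for $z\in X$. This gives $\psi_a$ with $|\psi_a(\bar x)-f_a(x)|\le1$ on $X$. Lemma 3 then gives regret at most $7$ and Lipschitz constant $O(\sqrt{m\log(2r)})$. Taking the better of this policy and the input-noise policy gives the factor $\Phi^+$. □

### B.3 Proof of Corollary 1

The convex case follows from Theorems 1 and 2 and from $\mathrm{Price}(\tau)\le1$. For the general case, it remains to check that $\Phi^+=O_\zeta(\Phi)$ in the stated ranges.

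- If $N\le n$, then $\log(er/m)=\log(eN/\log N)\ge c\log(2N)$.
- If $N>n$ and $\log N\le n^{1-\zeta}$, then $\log(er/m)\ge\zeta\log(2n)$.
- If $\log N\ge\zeta n$, then $\Phi\ge\sqrt m\ge\sqrt{\zeta n}$. □

### B.4 Proofs of Proposition 1 and Corollary 2: Certified Return

By the performance difference lemma with $\pi'=\pi^{\mathrm{wc}}$, the first term of $U_{\mathrm{WocaR}}$ equals $-(J(\pi)-J(\pi^{\mathrm{wc}}))$. This gives the identity in Proposition 1. The inequality follows from $J(\pi)-J(\pi^{\mathrm{wc}})\le U_{\mathrm{SA}}(\pi)$.

For Corollary 2, let $\tau_0=\sqrt{L\epsilon\Phi(1-\gamma)}$. The claimed order is $\tau_0/(1-\gamma)^2$. The upper bound follows from Theorem 2 with $\tau=\tau_0$ and from $\alpha^R\le2/(1-\gamma)^2$.

For the lower bound, take the MDP of Theorem 1 with $\tau=10^{-3}\tau_0$. The theorem applies because $\Phi\ge1$ and $\tau_0\le(1-\gamma)/2$. In this MDP, $\alpha^R\ge1/(1-\gamma)^2$. If $\mathcal D(\pi)>\tau$, then $U_{\mathrm{SA}}(\pi)\ge\tau/(1-\gamma)^2$. Otherwise,
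$$
J^*-J(\pi)\ge\frac c{1-\gamma}\min\Big\{1,\frac{10^3\tau_0}{1-\gamma}\Big\}\ge\frac{c\,\tau_0}{(1-\gamma)^2}.\qquad\square
$$

### B.5 Proofs of Proposition 2 and Theorem 3: Surrogate Constraints

**Proposition 2.** In a memoryless MDP, all policies have the same state distribution, so $\mathcal D_k=\mathcal D(\pi)$. At each state, any advantage function equals $R(s,\cdot)$ minus a constant. Its largest absolute value is therefore at least $\Delta_R/2$. Also, $|J(\pi_k)|\le\max|R|/(1-\gamma)$.

For RaC-SA, we have $\alpha^R\mathcal D(\pi)\le\eta\max|R|/(1-\gamma)$. Dividing by $\alpha^R$ gives the claim.

For RaC-Radial, the advantage term equals $J(\pi_k)-J(\pi^{\mathrm{wc}})$, and
$$
J(\pi_k)-J(\pi^{\mathrm{wc}})\ge J(\pi_k)-J(\pi)\ge-\frac{\max|R|}{1-\gamma}\mathcal T_k\ge-\alpha^R\mathcal T_k.
$$
The constraint thus implies $\alpha^A\mathcal D(\pi)\le\eta/(1-\gamma)$. The claim follows from $\alpha^A\ge\gamma\Delta_R/(1-\gamma)^2$.

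For RaC-Mono, the constraint implies $\alpha^A_{\mathrm{wc}}\mathcal D(\pi)\le\max|A^{\pi_k}_{\mathrm{wc}}|/(1-\gamma)$. Dividing by $\alpha^A_{\mathrm{wc}}>0$ gives the claim. □

**Theorem 3 (i).** Take the MDP of Appendix B.1 with $\tau=8\eta(1-\gamma)\le10^{-3}$. Its rewards are at least $1/2$. By Eq. (3), the gap of $\pi^*$ is at most
$$
\frac{2L\epsilon}{1-\gamma}\le\frac\eta{2(1-\gamma)}\le\eta J(\pi_k),
$$
so $\pi^*$ satisfies Eq. (2).

By Eq. (4) and the lower bound on $L\epsilon$, the minimum in Eq. (5) is attained by its first argument. Hence $L\epsilon M\ge1/8$ and $\Delta_R=L\epsilon(M+1)\ge1/4$.

By Proposition 2, the RaC-SA and RaC-Radial constraints each imply $\mathcal D(\pi)\le\tau$. So does the RaC-Mono constraint when $\eta\ge1/16$. Equation (12) then gives
$$
J^*-J(\pi)\ge\frac1{216(1-\gamma)}\ge\frac{J^*}{216}.
$$

**Theorem 3 (ii).** Take the policy of Theorem 2 with $\tau=\eta(1-\gamma)/4$. With $\pi_k=\pi$, we have $\mathcal T_k=0$ and
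$$
\alpha^R\mathcal D(\pi)\le\frac\eta{2(1-\gamma)}\le\eta J(\pi).
$$
The RaC-SA constraint therefore holds. The bound on $J(\pi)$ follows from Theorem 2 and $(1-\gamma)J^*\ge1/2$. □
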